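# Short Proofs of Convexity for Stochastic Multidimensional Knapsack Problems with Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoda and Prékopa proved that the multidimensional 0-1 knapsack problem with a joint probabilistic constraint has a convex continuous relaxation for four families of independent item sizes. Within each dimension the sizes are gamma with a common scale, normal with a common variance-to-mean ratio and subject to an explicit parameter condition, Poisson, or binomial with a common success probability. We give a short, self-contained proof of this result and of the four logconcavity theorems behind it. The main simplification is in the normal case. A change of variable writes the reciprocal hazard rate as an integral of convex functions, so logconcavity on an interval is decided at its right endpoint. The other three cases follow from two classical arguments, which are given in full.

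**Keywords:** probabilistic constraints; multidimensional knapsack problem; logconcavity; hazard rate; Birnbaum–Saunders distribution

## 1 Introduction.

In a multidimensional knapsack problem with random item sizes, one looks for the most valuable selection of items that fits in every dimension with a prescribed probability. Constraints of this kind are usually nonconvex. Fortz & Poss [9] found distributions for which a single such constraint can be linearized. Yoda & Prékopa [14] treated joint constraints. They obtained convex relaxations, under the parameter restrictions recalled in section 3, from four logconcavity theorems: one each for the gamma, normal, Poisson, and binomial distributions.

The normal case takes the most work in [14]. It rests on a four-part lemma about the ratio $\rho=\varphi/\Phi$ of the standard normal p.d.f. and c.d.f., which includes the convexity of both $\rho(z)$ and $1/(z+\rho(z))$. Another route comes from reliability theory, because the function in question is the survival function of the distribution of Birnbaum & Saunders [5]. Its hazard rate was shown to be unimodal by Kundu et al. [13] and Bebbington et al. [4] (see Balakrishnan & Kundu [1] for a survey). The standard method is that of Glaser [10]. One computes the second logarithmic derivative of the density, counts the sign changes of a cubic, and transfers the result to the hazard rate using the behavior at the endpoints.

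We replace both arguments by one formula, (3.8) below, which shows that the reciprocal hazard rate is a convex function of the reciprocal mean. It needs no convexity properties of $\rho$, no count of sign changes, and no asymptotics of the hazard rate. Baricz [2] studied this kind of convexity for the Mills ratios of the normal and gamma distributions. We are not aware of an earlier appearance of (3.8) or of the resulting proof.

For the gamma and binomial cases, [14] cites theorems on the variance of truncated logconcave distributions. Both logconcavity properties were already known through total positivity (see Das Gupta & Sarkar [7] and Finner & Roters [8]). Karp [12] later gave an analytic proof for the beta function by repeated differentiation and case analysis. We derive both from Lemma 3.1, a classical moment inequality (see Karlin et al. [11], Barlow et al. [3], and Borell [6]). Our proof of that lemma is the total positivity and convolution argument used in [7], written as a single identity. The Poisson case uses a standard integral, found for example in [2]. We claim no new idea for the gamma and Poisson cases. Together with the usual representation of a beta variable by gamma variables, they give the binomial case in a few lines.

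Section 2 states the model. Section 3 proves Theorems 3.1–3.4 of the report [14], under the same numbers and at full strength, including strictness in the gamma case and necessity of the condition in the normal case. Section 4 works out an example.

## 2 Formulation of the problem.

Item $j\in\{1,\dots,n\}$ has value $v_j$ and random size $\xi_{ij}$ in dimension $i\in\{1,\dots,m\}$. The $\xi_{ij}$ are independent. Given capacities $W_i>0$ and a level $q\in(0,1)$, the problem is

$$
\text{maximize }\sum_{j=1}^n v_jx_j\quad\text{subject to}\quad \prod_{i=1}^m\mathbb P\Big(\sum_{j=1}^n\xi_{ij}x_j\le W_i\Big)\ge q,\quad \boldsymbol x\in\{0,1\}^n. \tag{2.1}
$$

Each family considered below is closed under independent sums. This gives constants $c_{ij}>0$ and a positive continuous function $g_i$ on $[0,\infty)$ such that

$$
\mathbb P\Big(\sum_{j}\xi_{ij}x_j\le W_i\Big)=g_i\Big(\sum_j c_{ij}x_j\Big)\quad\text{for }\boldsymbol x\in\{0,1\}^n. \tag{2.2}
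$$

The relaxation of [14] uses the right-hand side of (2.2) at fractional points. Its feasible set is

$$
\mathcal S:=\Big\{\boldsymbol x\in[0,1]^n\ \Big|\ \prod_{i=1}^m g_i\Big(\sum_j c_{ij}x_j\Big)\ge q\Big\}. \tag{2.3}
$$

**Lemma 2.1.** *If each $g_i$ is logconcave on $[0,\sum_j c_{ij}]$, then $\mathcal S$ is convex.*

*Proof.* The set $\mathcal S$ is an upper level set of the concave function $\sum_i\ln g_i(\sum_jc_{ij}x_j)$ on $[0,1]^n$. □

The hypothesis concerns one dimension at a time, so different dimensions may use different families. Below, "increasing" and "decreasing" are meant in the weak sense unless we say "strictly".

## 3 Convexity of the relaxed problem for four distributions.

### 3.1 Convexity result for the gamma distribution.

For $a>0$, let $X_a$ denote a gamma variable with p.d.f.

$$
f_a(x):=\frac{x^{a-1}e^{-x}}{\Gamma(a)}\quad\text{for }x>0,
$$

and let $X_0:=0$. The lower regularized gamma function is

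$$
P(p,\lambda):=\mathbb P(X_p\le\lambda)\quad\text{for }p\ge0,\ \lambda>0. \tag{3.1}
$$

If $\xi_{ij}$ is gamma with shape $p_{ij}>0$ and scale $\theta_i>0$, then (2.2) holds with $c_{ij}=p_{ij}$ and $g_i(p)=P(p,W_i/\theta_i)$.

The next lemma serves both here and in section 3.4.

**Lemma 3.1.** *Let $\psi:[0,\infty)\to[0,1]$ be decreasing and logconcave, with $\psi(0+)=\psi(0)=1$. Then $G(a):=\mathbb E\,\psi(X_a)$ is positive, continuous, decreasing, and logconcave for $a\ge0$.*

*Proof.* The function $G$ is positive because $\psi>0$ near $0$. It is continuous for $a>0$ by dominated convergence. It is continuous at $0$ because $\mathbb E X_a=a$ implies $X_a\to0$ in probability.

Fix $a,t>0$, and let $X,Y,Z$ be independent with densities $f_a,f_{a+t},f_t$. Then $X+Z$ and $Y+Z$ have densities $f_{a+t}$ and $f_{a+2t}$. Hence $G(a+t)=\mathbb E\,\psi(X+Z)\le G(a)$, and

$$
G(a+t)^2-G(a)G(a+2t)=\mathbb E\,\Delta(X,Y,Z),
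$$

where

$$
\Delta(x,y,z):=\psi(x+z)\psi(y)-\psi(x)\psi(y+z).
$$

Interchanging $x$ and $y$ reverses the sign of $\Delta$. Also $f_{a+t}(y)=Cy^tf_a(y)$ with $C=\Gamma(a)/\Gamma(a+t)$. Therefore

$$
G(a+t)^2-G(a)G(a+2t)=C\iiint\limits_{0<x<y,\ z>0}\Delta(x,y,z)\,(y^t-x^t)\,f_a(x)f_a(y)f_t(z)\,dx\,dy\,dz. \tag{3.2}
$$

In this region the points $x+z$ and $y$ lie between $x$ and $y+z$, and the two pairs have the same sum. So $\Delta\ge0$ there by the logconcavity of $\psi$. Thus $\ln G$ is midpoint concave on $(0,\infty)$, and by continuity it is concave on $[0,\infty)$. □

**Theorem 3.1.** *Let $\lambda>0$. Then $p\mapsto P(p,\lambda)$ is strictly decreasing and strictly logconcave on $[0,\infty)$.*

*Proof.* Apply Lemma 3.1 to the indicator function of $[0,\lambda]$, for which $G(p)=P(p,\lambda)$. We have $\Delta=1$ on the nonempty open set

$$
0<x<y<\lambda,\qquad \lambda-y<z<\lambda-x,
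$$

so (3.2) is positive for all $a,t>0$. The decreasing concave function $\ln G$ is therefore not affine on any interval. Hence it is strictly concave and strictly decreasing. □

**Corollary 3.1.** *The set $\mathcal S$ is convex for gamma sizes with a common scale in each dimension.*

### 3.2 Convexity result for the normal distribution.

Let $\xi_{ij}\sim\mathcal N(\mu_{ij},\lambda_i\mu_{ij})$ with $\mu_{ij},\lambda_i>0$. Fix a dimension $i$, and write $W=W_i$, $\lambda=\lambda_i$, and $\nu=\sum_j\mu_{ij}$. For $\mu>0$ put

$$
\gamma(\mu):=\frac{W-\mu}{\sqrt{\lambda\mu}},\qquad s(\mu):=\frac{W+\mu}{\sqrt{\lambda\mu}},\qquad F(\mu):=\Phi(\gamma(\mu)), \tag{3.3}
$$

and extend $F$ continuously by $F(0)=1$. Then (2.2) holds with $c_{ij}=\mu_{ij}$ and $g_i=F$. Directly from the definitions,

$$
\gamma'=-\frac{s}{2\mu},\qquad s'=-\frac{\gamma}{2\mu},\qquad s^2-\gamma^2=\frac{4W}{\lambda},\qquad s>|\gamma|. \tag{3.4}
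$$

We use the familiar integral for the Mills ratio,

$$
K(z):=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty\frac{\varphi(z-u)}{\varphi(z)}\,du=\int_0^\infty e^{zu-u^2/2}\,du\quad\text{for }z\in\mathbb R. \tag{3.5}
$$

It shows that $K$, $K'$, and $K''$ are positive. Since $K'=1+zK$ and $K''=K+zK'$, we have

$$
\eta(z):=z+\frac{\varphi(z)}{\Phi(z)}=\frac{K'(z)}{K(z)}>0,\qquad 1+z\eta(z)=\frac{K''(z)}{K(z)}>0.
$$

In this notation the condition of [14] is

$$
\frac{4W}{\lambda}\ge-\gamma^2+\left[\frac{1+\sqrt{1+\gamma\,\eta(\gamma)}}{\eta(\gamma)}\right]^2\quad\text{at }\gamma=\gamma(\nu). \tag{3.6}
$$

By (3.4), the hazard rate of $F$ is

$$
h(\mu):=-\frac{F'(\mu)}{F(\mu)}=\frac{s(\mu)}{2\mu K(\gamma(\mu))}>0. \tag{3.7}
$$

The next lemma is the key step.

**Lemma 3.2.** *The function $H(y):=1/h(1/y)$ is convex for $y>0$.*

*Proof.* Take $z=\gamma(\mu)$ in (3.5) and substitute $u=v\sqrt{\lambda/\mu}$. Then (3.7) gives

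$$
\frac1{h(\mu)}=\frac{2\lambda\mu}{W+\mu}\int_0^\infty\exp\Big\{\frac{(W-\mu)v}{\mu}-\frac{\lambda v^2}{2\mu}\Big\}\,dv,
$$

that is,

$$
H(y)=2\lambda\int_0^\infty\exp\Big\{-v+\Big(Wv-\frac{\lambda v^2}{2}\Big)y-\ln(1+Wy)\Big\}\,dv. \tag{3.8}
$$

For each $v$ the exponent is convex in $y$. Hence the integrand and the integral are convex in $y$. □

**Theorem 3.2.** *Let $W,\lambda,\nu>0$. The function $F$ in (3.3) is strictly decreasing on $[0,\infty)$. Condition (3.6) is necessary and sufficient for $F$ to be logconcave on $[0,\nu]$.*

*Proof.* The first assertion follows from (3.7) and the continuity of $F$ at $0$.

For the second, $F$ is logconcave on $[0,\nu]$ exactly when $h$ is increasing on $(0,\nu]$, that is, when $H$ is increasing on $[1/\nu,\infty)$. Since $H$ is convex, this is equivalent to $H'(1/\nu)\ge0$, and hence to $h'(\nu)\ge0$.

It remains to identify this inequality with (3.6). Write $\eta=\eta(\gamma)$ and $r=\sqrt{1+\gamma\eta}$. From (3.7) and (3.4),

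$$
2\mu s\,\frac{h'}{h}=2\mu s\Big(\frac{s'}{s}-\frac1\mu-\eta\gamma'\Big)=\eta s^2-2s-\gamma=(\eta s-1-r)\Big(s+\frac{\gamma}{1+r}\Big),
$$

where the factorization uses $\gamma\eta/(1+r)=r-1$. The last factor is positive because $s>|\gamma|$. So $h'(\nu)\ge0$ if and only if $s\ge(1+r)/\eta$ at $\mu=\nu$. Both sides are positive. Squaring and using $s^2=\gamma^2+4W/\lambda$ gives exactly (3.6). □

**Corollary 3.2.** *The set $\mathcal S$ is convex for sizes $\xi_{ij}\sim\mathcal N(\mu_{ij},\lambda_i\mu_{ij})$ if (3.6) holds in every dimension.*

### 3.3 Convexity result for the Poisson distribution.

The upper regularized gamma function is

$$
Q(p,\lambda):=\int_\lambda^\infty f_p(x)\,dx\quad\text{for }p>0,\ \lambda\ge0. \tag{3.9}
$$

Integration by parts gives $Q(N+1,\lambda)=\sum_{k=0}^Ne^{-\lambda}\lambda^k/k!$ for integers $N\ge0$. So if $\xi_{ij}$ is Poisson with mean $\lambda_{ij}>0$, then (2.2) holds with $c_{ij}=\lambda_{ij}$ and $g_i(\lambda)=Q(\lfloor W_i\rfloor+1,\lambda)$.

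**Theorem 3.3.** *Let $p\ge1$ be real. Then $\lambda\mapsto Q(p,\lambda)$ is strictly decreasing and logconcave on $[0,\infty)$.*

*Proof.* For $\lambda>0$,

$$
-\frac{d}{d\lambda}\ln Q(p,\lambda)=\frac{f_p(\lambda)}{Q(p,\lambda)}=\left[\int_0^\infty\Big(1+\frac u\lambda\Big)^{p-1}e^{-u}\,du\right]^{-1}.
$$

The right-hand side is positive and increasing in $\lambda$. Both assertions follow, and they extend to $\lambda=0$ by continuity. □

**Corollary 3.3.** *The set $\mathcal S$ is convex for Poisson sizes.*

### 3.4 Convexity result for the binomial distribution.

Let $I(\,\cdot\,;a,b)$ be the c.d.f. of the beta distribution with parameters $a,b>0$. For $c\ge0$ and $p\in(0,1)$, put

$$
J(z;c,p):=\begin{cases}I(1-p;\,z-c,\,c+1)&\text{for }z>c,\\ 1&\text{for }z\le c.\end{cases} \tag{3.10}
$$

For integers $z,c\ge0$ this is the standard expression for the probability of at most $c$ successes in $z$ independent trials with success probability $p$. So if $\xi_{ij}\sim B(n_{ij},p_i)$, then (2.2) holds with $c_{ij}=n_{ij}$ and $g_i(z)=J(z;\lfloor W_i\rfloor,p_i)$.

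**Theorem 3.4.** *Let $c\ge0$ be real and let $p\in(0,1)$. Then $z\mapsto J(z;c,p)$ is decreasing and logconcave on $\mathbb R$.*

*Proof.* By Theorem 3.3, the function $\psi(x):=Q\big(c+1,\,px/(1-p)\big)$ satisfies the hypotheses of Lemma 3.1. For $a>0$, let $X$ and $Y$ be independent with densities $f_a$ and $f_{c+1}$. Then $X/(X+Y)$ is beta with parameters $a$ and $c+1$, so

$$
I(1-p;a,c+1)=\mathbb P\Big(Y\ge\frac{pX}{1-p}\Big)=\mathbb E\,\psi(X)=G(a).
$$

Since $G(0)=1$, we obtain

$$
\ln J(z;c,p)=\ln G\big(\max\{z-c,0\}\big)\quad\text{for all }z\in\mathbb R.
$$

This is a decreasing concave function of an increasing convex function of $z$. Hence it is decreasing and concave. □

**Corollary 3.4.** *The set $\mathcal S$ is convex for binomial sizes with a common success probability in each dimension.*

## 4 A worked example.

The normal case can be evaluated exactly when the total mean size equals the capacity, $\nu=W$. Then $\gamma=0$ and $\eta=\sqrt{2/\pi}$, so (3.6) reads $W/\lambda\ge\pi/2$.

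As a check, we compute the same threshold from (3.8). With $\kappa=W/\lambda$,

$$
H'(1/W)=\lambda W\int_0^\infty\Big(v-\frac{v^2}{2\kappa}-\frac12\Big)e^{-v^2/(2\kappa)}\,dv=\lambda W\Big(\kappa-\sqrt{\frac{\pi\kappa}{2}}\Big),
$$

which is nonnegative exactly when $\kappa\ge\pi/2$. Thus $F$ is logconcave on $[0,W]$ if and only if the variance-to-mean ratio $\lambda$ is at most $2W/\pi$.
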